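# Last-iterate Convergence in Unregularized Graphon Mean Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphon mean field games (GMFGs) describe populations of heterogeneous agents. In monotone GMFGs, the known last-iterate rates of mirror descent come from entropy regularization and make no use of this heterogeneity. We show that heterogeneity can replace the regularizer. In any smooth monotone GMFG with generic private costs, unregularized mirror descent converges for **every** constant step size, and its last iterate has exploitability $O(t^{-2})$. The exponent is exact unless almost all agents behave identically at equilibrium. For generic affine costs, an arbitrarily small spread in the degrees of a rank-one graphon already suffices. We also find the sharp amount of heterogeneity for small constant steps. They converge if the mass of agents within $\varepsilon$ of indifference is $O(\sqrt\varepsilon)$, and under any weaker bound all constant step sizes can fail.

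## 1 Introduction

Commuters, traders and members of a contact network all respond to a crowd, but they are not equally exposed to it. Mean field games [14] treat the agents as identical. Graphon games [19] let each agent weigh the population differently.

Dong, Wang and Yu [7] study mirror descent in monotone GMFGs with entropy regularization of strength $\lambda$. Under full information they give a last-iterate bound of $H^3/(\lambda t)$ on a weighted KL divergence to the regularized equilibrium. The bound is the same for every graphon, and it is vacuous at $\lambda=0$. No analysis that covers the constant graphon can remove $\lambda$, because mirror descent already fails in rock–paper–scissors. In that example, however, all agents are indifferent at the same time, which is a coincidence that a heterogeneous population should avoid. This suggests the following question.

> *Can the heterogeneity of the agents do the work of the regularizer?*

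We answer it affirmatively for the full-information algorithm of [7] with $\lambda=0$.

- For generic private costs, every constant step size gives $O(t^{-1})$ in the metric of [7] and $O(t^{-2})$ in exploitability (Theorems 5.3 and 5.4). No strict monotonicity, optimism, anchoring or tuning is needed.
- A square-root bound on the mass of nearly indifferent agents makes small constant steps converge, and no weaker bound does (Theorems 5.1 and 5.2).
- For affine costs, the graphon alone can supply the heterogeneity (Section 6).

Throughout, feedback is exact and transitions do not depend on the population. The constants in the $t^{-2}$ rate depend on the game and the step size.

## 2 Related Works

**Monotone mean field games.** Continuous-time mirror descent converges under strict monotonicity [20], including on graphons [9]. Discrete-time rates for regularized games appear in [22, 7, 12]. For unregularized games with identical agents, the proximal point method converges [12], and an anchored projection method has rate $O(t^{-1/2})$ [2]. Under strong monotonicity, Mirror-Prox has exploitability $O(t^{-1})$, and a geometric rate if the equilibrium has full support [10].

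**Last-iterate convergence in finite-dimensional games.** Multiplicative weights cycles or diverges in zero-sum games [17, 3], and it can be chaotic in congestion games when the step is large [6]. Acceleration gives $O(t^{-1})$ in all smooth monotone games [5]. Optimism gives instance-dependent linear rates in matrix games [21]. These remedies modify the algorithm and restrict its step size.

**Heterogeneity and margins.** That payoff heterogeneity purifies equilibria goes back to Harsanyi [11]. Its effect on continuous-time evolutionary dynamics is studied by Ely and Sandholm [8] and Zusai [23], which are the closest conceptual predecessors. Our margin is modeled on the margin condition in classification [16] and the action-gap condition in reinforcement learning [24]. Theorem 5.1(a) is in the spirit of convergence under variational stability [18]. The proofs use the performance difference lemma [13] and the KL potential of [20, 22, 7]. They also adapt the improvement property [1] and the gap-dependent decay [15] of single-agent policy mirror descent.

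## 3 Preliminary

The agents form $\mathcal I=[0,1]$ with Lebesgue measure $\nu$, and unlabeled integrals are over agents. The state and action sets $\mathcal S,\mathcal A$ are finite, with sizes $S$ and $A\ge2$. The horizon is $H$, the initial law is $\mu_1$, and the transitions are $P_h(\cdot\mid s,a)$. The graphons $W_h:\mathcal I^2\to[0,1]$ are symmetric and measurable.

A measurable policy profile $\pi$ gives agent $\alpha$ state laws $\mu_h^\alpha$ and state-action laws $\rho^\alpha=(\rho_h^\alpha)_h$. Its cost vector is
$$F^\alpha(\pi)_h(s,a)=c_h(s,a,z_h^\alpha)+b^\alpha_h(s,a),\qquad z_h^\alpha=\int W_h(\alpha,\beta)\mu_h^\beta\,d\nu(\beta).$$
The *private cost* $b$ is bounded and measurable. The costs of [7] correspond to $b^\alpha$ independent of $\alpha$. We normalize total costs to $[0,1]$, which only rescales the step size.

**Assumption 3.1.** Each $c_h(s,a,\cdot)$ is $L$-Lipschitz for $\|\cdot\|_1$, and the game is weakly monotone: for all profiles $\pi,\tilde\pi$,
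$$\int\langle F^\alpha(\pi)-F^\alpha(\tilde\pi),\rho^\alpha-\tilde\rho^\alpha\rangle\ge0 .$$

This assumption is always in force, and it does not involve $b$. We call the game *smooth* if $W_h$, $c_h(s,a,\cdot)$ and $b$ are $C^2$.

**Definition 3.1 (Nash equilibrium).** A profile $\pi^*$, with costs $c^*=F(\pi^*)$, is an equilibrium if $\pi^{*,\alpha}$ is optimal for $c^{*,\alpha}$ for almost every $\alpha$.

An equilibrium exists. Indeed, a continuous monotone operator on a nonempty closed bounded convex subset of a Hilbert space has a solution to its variational inequality [4], and the occupancy profiles form such a subset of $L^2$.

For a cost vector $u$, let $Q^\pi[u],V^\pi[u]$ be the value functions of a policy $\pi$, and let $Q^\star[u],V^\star[u]$ be the optimal ones. The *gap* $\Gamma(u)$ is the minimum over $(h,s)$ of the difference between the two smallest entries of $Q_h^\star[u](s,\cdot)$. It is $2H$-Lipschitz for $\|\cdot\|_\infty$.

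Let $\mathcal L$ be the finite set of linear functionals $u\mapsto Q^\pi_h[u](s,a)-Q^\pi_h[u](s,a')$, with $\pi$ deterministic and $a\ne a'$. They are all nonzero, and $\Gamma(u)\ge\min_{\ell\in\mathcal L}|\ell(u)|$.

**Definition 3.2 (Margin).** Fix an equilibrium, and let $\mathcal K$ be the convex hull of all cost profiles $F(\pi)$. Set
$$m(\varepsilon)=\nu\{\alpha:\Gamma(c^{*,\alpha})\le\varepsilon\},\qquad \bar m(\varepsilon)=\sup_{u\in\mathcal K}\nu\{\alpha:\Gamma(u^\alpha)\le\varepsilon\}.$$
The equilibrium is *tie-free* if $m(0)=0$. The game is *uniformly tie-free* if $\bar m(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

All theorems below concern a tie-free equilibrium. Whenever $\Gamma(c^{*,\alpha})>0$, we take $\pi^{*,\alpha}$ to play the unique optimal action $a^*$ at every $(h,s)$.

## 4 Algorithm

**Algorithm 1 (Unregularized mirror descent).** Start from the uniform policy $\pi_0$. At iteration $t=0,1,\dots$, each agent $\alpha$ does the following.

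1. Compute $c_t^\alpha=F^\alpha(\pi_t)$ and $Q_t^\alpha=Q^{\pi_t^\alpha}[c_t^\alpha]$.
2. For all $h,s$, set $\pi^\alpha_{t+1,h}(a\mid s)\propto\pi^\alpha_{t,h}(a\mid s)\exp(-\eta_tQ^\alpha_{t,h}(s,a))$.

## 5 Convergence analysis

**Convergence metrics.** We use the metric of [22, 7] and the exploitability:
$$D_t=\int\sum_h\mathbb E_{s\sim\mu_h^{*,\alpha}}\mathrm{KL}\big(\pi_h^{*,\alpha}(\cdot\mid s)\,\|\,\pi^\alpha_{t,h}(\cdot\mid s)\big),\qquad \mathrm{Expl}_t=\int\max_{\rho}\langle c_t^\alpha,\rho_t^\alpha-\rho\rangle ,$$
where $\rho$ ranges over occupancies of policies. Let $\delta_t$ be the probability that a random agent following $\pi_t$ plays some action other than $a^*$ during an episode. We say that the algorithm *converges* if $\delta_t\to0$. This implies $\mathrm{Expl}_t\to0$ by Lemma A.1.

**Convergence without regularization.** Put $\bar\eta=\min\{1/(2H),\,1/(704MH^4L^2)\}$, with $M$ as in (c) below.

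**Theorem 5.1.** *Algorithm 1 converges in each of the following cases.*

- *(a) The equilibrium is tie-free, $\eta_t\to0$ and $\sum_t\eta_t=\infty$.*
- *(b) The game is uniformly tie-free, and $\eta_t=\eta>0$ is arbitrary.*
- *(c) $m(\varepsilon)\le\sqrt{M\varepsilon}$ for all $\varepsilon$, and $\eta_t=\eta\le\bar\eta$.*

*If $m(\varepsilon)\le M\varepsilon$ and $\eta_t=\eta\le\bar\eta$, then $\mathrm{Expl}_t\le\mathrm{poly}(H,L,M,\log A,1/\eta)/t$ for all $t\ge1$.*

In case (b), ever fewer agents remain undecided, so the population's discretization error vanishes although the step does not. In case (c), let $G_t=\int\langle c^*,\rho_t-\rho^*\rangle$. Adding a value term to $D_t$ gives a potential with
$$\Phi_{t+1}\le\Phi_t-\eta G_t+O(\eta^2\delta_t^3).$$
The square-root margin gives $G_t\ge\delta_t^3/(8M)$, which absorbs the cubic error. The next theorem shows that this balance is sharp.

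**Theorem 5.2.** *Let $\varphi$ be nondecreasing with $\limsup_{\varepsilon\downarrow0}\varphi(\varepsilon)/\sqrt\varepsilon=\infty$. There is a game satisfying Assumption 3.1, with $H=2$ and $b=0$, such that:*

- *it has a tie-free equilibrium with $m(\varepsilon)\le\varphi(\varepsilon)$ for $0<\varepsilon<1/4$;*
- *$\inf_t\mathrm{Expl}_t>0$ for every constant step size.*

**Smooth GMFGs.** In smooth games with a linear margin, convergence forces a specific rate.

**Theorem 5.3.** *Let the game be smooth with $m(\varepsilon)\le M\varepsilon$. For any constant step size at which Algorithm 1 converges,*
$$D_t=O(t^{-1}),\qquad \mathrm{Expl}_t=O(t^{-2}).$$
*If $\alpha\mapsto\rho^{*,\alpha}$ is not almost everywhere constant, both bounds hold with $\Theta$.*

The undecided agents concentrate around finitely many indifferent ones. Integrating by parts in the *agent label* near these points gives $\Phi_t\approx\eta tG_t$. The descent inequality then becomes $\Phi_{t+1}\le(1-(1-o(1))/t)\Phi_t$, up to a negligible term. This plays the role of the contraction factor $1-\eta_t\lambda$ in [7], although $\lambda=0$.

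**Generic GMFGs.** The hypotheses of Theorems 5.1(b) and 5.3 hold generically.

**Theorem 5.4.** *Fix smooth $c$ and $W$ satisfying Assumption 3.1. There is a dense $G_\delta$ set of private costs $b\in C^2([0,1];\mathbb R^{HSA})$ for which $D_t=O(t^{-1})$ and $\mathrm{Expl}_t=O(t^{-2})$ for every constant step size $\eta>0$.*

## 6 Examples

In this section all agents share one cost function, so they differ only through the graphon. Let $b^\alpha\equiv b$ with $b_{\min}=\min_{\ell\in\mathcal L}|\ell(b)|>0$, which excludes finitely many hyperplanes. Let $c_h(s,a,z)=(\Lambda_hz)(s)$ with $\Lambda_h+\Lambda_h^\top\succeq0$, and let $W_h=W$ be a positive semidefinite kernel. Assumption 3.1 holds because $\iint W(\alpha,\beta)\,y(\alpha)^\top\Lambda_h\,y(\beta)\ge0$ for every bounded $y$.

**Proposition 6.1.**

- *(a) If $W(\alpha,\beta)=w(\alpha)w(\beta)$, where $w:[0,1]\to[0,1]$ is $C^2$ and $w'$ never vanishes, then $\mathrm{Expl}_t=O(t^{-2})$ for every constant step size.*
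- *(b) Among continuous positive semidefinite graphons with the supremum norm, there is a dense $G_\delta$ set on which every constant step size converges.*

**Rock–paper–scissors.** Let $H=2$. The first action is free and chooses a state $s\in\{1,2,3\}$. The second step costs $v_s+v'_a+(\Lambda z)(s)$, where $\Lambda$ is the skew-symmetric rock–paper–scissors matrix and $v,v'$ are small and generic.

If $w\equiv1$, the state law $x_t$ follows multiplicative weights, and the unique equilibrium $x^*$ is interior and nonuniform. Skew symmetry gives
$$\mathrm{KL}(x^*\|x_{t+1})-\mathrm{KL}(x^*\|x_t)=\mathrm{KL}(x_t\|x_{t+1})\ge0,$$
so no step size converges, as in [3]. If instead $w(\alpha)=1-\zeta\alpha$ with $\zeta>0$ arbitrarily small, every step size gives $\mathrm{Expl}_t=\Theta(t^{-2})$. The lower bound applies because it is not an equilibrium for everyone to choose the same state.

## 7 Conclusion

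In monotone GMFGs, generic heterogeneity makes plain mirror descent converge at every constant step size, with exploitability $O(t^{-2})$ in smooth games. For small constant steps, the square-root margin is the sharp threshold. Bandit feedback and population-dependent transitions are not covered by these results.

## References

[1] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. JMLR, 2021.

[2] U. Aydın, T. Başar, N. Saldi. Monotone inclusion approach to weakly monotone discrete-time finite-horizon mean-field games. arXiv:2608.15079.

[3] J. Bailey, G. Piliouras. Multiplicative weights update in zero-sum games. EC, 2018.

[4] F. Browder. Nonlinear monotone operators and convex sets in Banach spaces. Bull. AMS, 1965.

[5] Y. Cai, W. Zheng. Doubly optimal no-regret learning in monotone games. ICML, 2023.

[6] T. Chotibut, F. Falniowski, M. Misiurewicz, G. Piliouras. The route to chaos in routing games. NeurIPS, 2020.

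[7] J. Dong, B. Wang, Y. Yu. Last-iterate convergence in regularized graphon mean field game. arXiv:2410.08746.

[8] J. Ely, W. Sandholm. Evolution in Bayesian games I: Theory. Games Econ. Behav., 2005.

[9] C. Fabian, K. Cui, H. Koeppl. Learning sparse graphon mean field games. AISTATS, 2023.

[10] A. Guillou, E. Boursier, A. Durmus, E. Moulines, A. Ocello. Mirror-Prox for episodic mean-field games: linear and last-iterate convergence. arXiv:2612.31259.

[11] J. Harsanyi. Games with randomly disturbed payoffs. Int. J. Game Theory, 1973.

[12] N. Isobe, K. Abe, K. Ariu. Last iterate convergence in monotone mean field games. arXiv:2410.05127.

[13] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[14] J.-M. Lasry, P.-L. Lions. Mean field games. Jpn. J. Math., 2007.

[15] S. Khodadadian, P. Jhunjhunwala, S. Varma, S. Maguluri. On the linear convergence of natural policy gradient algorithm. CDC, 2021.

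[16] E. Mammen, A. Tsybakov. Smooth discrimination analysis. Ann. Statist., 1999.

[17] P. Mertikopoulos, C. Papadimitriou, G. Piliouras. Cycles in adversarial regularized learning. SODA, 2018.

[18] P. Mertikopoulos, Z. Zhou. Learning in games with continuous action sets and unknown payoff functions. Math. Program., 2019.

[19] F. Parise, A. Ozdaglar. Graphon games. EC, 2019.

[20] J. Pérolat et al. Scaling mean field games by online mirror descent. AAMAS, 2022.

[21] C.-Y. Wei, C.-W. Lee, M. Zhang, H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. ICLR, 2021.

[22] F. Zhang, V. Tan, Z. Wang, Z. Yang. Learning regularized monotone graphon mean-field games. NeurIPS, 2023.

[23] D. Zusai. Evolutionary dynamics in heterogeneous populations: a general framework for an arbitrary type distribution. arXiv:1805.04897.

[24] A.-m. Farahmand. Action-gap phenomenon in reinforcement learning. NeurIPS, 2011.

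## A Auxiliary lemmas

Fix an agent with $\Gamma=\Gamma(c^{*,\alpha})>0$ and omit its label. We use the following notation.

- $\Delta=Q^\star[c^*]-V^\star[c^*]$ and $V_t=V^{\pi_t}[c_t]$.
- $r_{t,h}(s)=V_h^{\pi_t}[c^*](s)-V^\star_h[c^*](s)\in[0,H]$ and $g_t=\mu_1\cdot r_{t,1}$, so that $G_t=\int g_t$.
- $p_{t,h}(s)$ is the probability that $\pi_t$, started at $(h,s)$, ever deviates from $a^*$. We put $p_t=\mu_1\cdot p_{t,1}$, so that $\delta_t=\int p_t$.
- $k_{t,h}(s)=\log\sum_a\pi_{t,h}(a\mid s)e^{-\eta_t(Q_{t,h}(s,a)-V_{t,h}(s))}$, which is nonnegative by Jensen's inequality.
- $\omega_t=4HL\delta_t$, $\tau_t=\sum_{j<t}\eta_j$, and $D_t^\alpha$ is the integrand of $D_t$.

The update rule gives
$$-\log\pi_t=\log A+\sum_{j<t}\big(\eta_j(Q_j-V_j)+k_j\big).\tag{1}$$
The performance difference lemma [13] states that, for any cost vector $u$,
$$V_h^{\tilde\pi}[u](s)-V_h^\pi[u](s)=\mathbb E^{\tilde\pi}\Big[\sum_{i\ge h}\big(Q_i^\pi[u](s_i,a_i)-V_i^\pi[u](s_i)\big)\,\Big|\,s_h=s\Big].\tag{2}$$
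In particular $r_{t,h}(s)$ is the expected sum of $\Delta$ under $\pi_t$, so $g_t\ge\Gamma p_t$.

Coupling $\pi_t$ with $\pi^*$ until the first deviation gives $\|\rho_{t,h}-\rho_h^*\|_1\le2p_t$. Hence $g_t\le Hp_t$ and $\|c_t-c^*\|_\infty\le2L\delta_t$. Replacing $c^*$ by $c_t$ therefore changes any value by at most $\omega_t/2$. Finally, $p_t=\mathbb E^{\pi^*}[1-\prod_h\pi_{t,h}(a^*\mid s_h)]$, which gives
$$\mu_h^*\cdot p_{t,h}\le p_t\le D_t^\alpha.\tag{3}$$

**Lemma A.1.** *We have $G_t\le\mathrm{Expl}_t\le G_t+\omega_t(\delta_t+m(\omega_t))$, and $G_t\ge\varepsilon(\delta_t-m(\varepsilon))$ for all $\varepsilon>0$. Consequently:*

- *if $m(\varepsilon)\le\sqrt{M\varepsilon}$, then $\delta_t^3\le8MG_t$;*
- *if $m(\varepsilon)\le M\varepsilon$, then $\delta_t^2\le4MG_t$ and $\mathrm{Expl}_t\le(1+8MHL)^2G_t$.*

*These statements hold for any profile in place of $\pi_t$.*

*Proof.* Monotonicity gives $\mathrm{Expl}_t\ge\int\langle c_t,\rho_t-\rho^*\rangle\ge G_t$.

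A policy with occupancy $\rho$ and deviation probability $p$ satisfies $|\langle c_t-c^*,\rho-\rho^*\rangle|\le\omega_tp$. Thus
$$\langle c_t,\rho_t-\rho^*\rangle\le g_t+\omega_tp_t,\qquad\langle c_t,\rho^*-\rho\rangle\le(\omega_t-\Gamma)p\le\omega_t\mathbf 1\{\Gamma\le\omega_t\}.$$
Adding these and integrating gives the upper bound. Next, $G_t\ge\varepsilon\int_{\Gamma>\varepsilon}p_t\ge\varepsilon(\delta_t-m(\varepsilon))$. For the consequences, choose $\varepsilon$ so that the margin bound equals $\delta_t/2$. ∎

**Lemma A.2.** *We have $D_{t+1}\le D_t-\eta_tG_t+\int\sum_h\mu_h^*\cdot k_{t,h}$.*

*Proof.* By (1) and (2), $D_{t+1}^\alpha-D_t^\alpha=\eta_t\langle c_t,\rho^*-\rho_t\rangle+\sum_h\mu_h^*\cdot k_{t,h}$. Integrate and use monotonicity. ∎

**Lemma A.3.** *Let $\eta_t=\eta$ and $B=16e^{2\eta H}H^4L^2$. Define $R_t=\int\sum_h\mu_h^*\cdot r_{t,h}$ and $\Phi_t=D_t+2\eta R_t$. Then*
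$$\Phi_{t+1}\le\Phi_t-\eta G_t+B\eta^2\delta_t^3,\tag{4}$$
$$\sum_{j=i}^{t-1}k_{j,h}(s)\le2\eta\,r_{i,h}(s)+B\eta^2\sum_{j=i}^{t-1}\delta_j^2.\tag{5}$$

*Proof.* At a fixed $(h,s)$, let $\pi^\theta\propto\pi_te^{-\theta Q_t}$ for $\theta\in[0,\eta]$. Any two of these laws have likelihood ratio at most $e^{\eta H}$. Taylor's formula gives
$$k_t=\int_0^\eta(\eta-\theta)\,\mathrm{Var}_\theta(Q_t)\,d\theta.\tag{6}$$
Let $U=Q^{\pi_t}[c^*]$. Then
$$\tfrac{d}{d\theta}\langle\pi^\theta,U\rangle=-\mathrm{Cov}_\theta(Q_t,U)\le-\tfrac12\mathrm{Var}_\theta(Q_t)+\tfrac12\mathrm{Var}_\theta(Q_t-U).$$
Since $|Q_t-U|\le\omega_t/2$, the last variance is at most $\omega_t^2(1-\pi^\theta(a^*))$. Integrating in $\theta$ and using (6),
$$\langle\pi_{t+1}-\pi_t,U\rangle\le-\frac{k_t}{2\eta}+\frac\eta2e^{\eta H}\omega_t^2\big(1-\pi_{t+1}(a^*)\big).$$
Insert this in (2) with $\tilde\pi=\pi_{t+1}$, $\pi=\pi_t$ and $u=c^*$. Dropping the nonpositive $k$-terms of later steps gives
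$$r_{t+1,h}(s)-r_{t,h}(s)\le-\frac{k_{t,h}(s)}{2\eta}+\frac\eta2e^{\eta H}\omega_t^2Hp_{t+1,h}(s).$$

We claim that $p_{t+1,h}(s)\le e^{\eta H}p_{t,h}(s)$. Along a path of $\pi^*$, let $q_i,q_i'$ be the one-step deviation probabilities of $\pi_t,\pi_{t+1}$, and let $\hat q_i=\max(q_i,q_i')\le e^{\eta H}q_i$. The claim follows by taking expectations in
$$1-\prod_i(1-q_i')\le\sum_i\hat q_i\prod_{j<i}(1-\hat q_j)\le e^{\eta H}\Big(1-\prod_i(1-q_i)\Big).$$
Therefore
$$k_{t,h}(s)\le2\eta\big(r_{t,h}(s)-r_{t+1,h}(s)\big)+\frac BH\eta^2\delta_t^2\,p_{t,h}(s).$$
Summing over time gives (5). Lemma A.2 and (3) give (4). ∎

**Lemma A.4.** *Let $Y_t=H\log A+2\sum_{j<t}\eta_j\omega_j+H\max_{h,s}\sum_{j<t}k_{j,h}(s)$. For all $h,s$ and $x\ge0$,*
$$\pi_{t,h}\big(\{a:\Delta_h(s,a)\ge x\}\mid s\big)\le e^{Y_t-\tau_tx}.\tag{7}$$
*If $Y_t\le Y$ for all agents with $\Gamma>0$, then $r_{t,h}(s)\le H(Y+1)/\tau_t$. If also $m(\varepsilon)\le M\varepsilon$, then $G_t\le2HM(Y+1)^2/\tau_t^2$.*

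*Proof.* Sum (1) along a path of $\pi^*$ started at $(h,s)$ and take expectations. The left side is nonnegative. By (2) and $V_j-V^{\pi^*}[c_j]\ge r_j-\omega_j$, we get
$$\sum_{j<t}\eta_jr_{j,h}(s)\le Y_t-\sum_{j<t}\eta_j\omega_j.$$
Also $Q_j-V_j\ge\Delta-r_j-\omega_j$, because $Q^{\pi_j}[c^*]\ge Q^\star[c^*]$. So (1) gives $-\log\pi_t\ge\log A+\tau_t\Delta-Y_t$, which proves (7).

Let $Z=(Y+X)/\tau_t$, with $X$ standard exponential. Every positive value of $\Delta$ is at least $\Gamma$, so (7) gives
$$r_{t,h}(s)\le H\int_0^\infty\mathbb P\big(Z\ge\max(x,\Gamma)\big)\,dx=H\,\mathbb E[Z\mathbf 1\{\Gamma\le Z\}].$$
This is at most $H\mathbb EZ$. Under the linear margin, its integral over agents is at most $HM\,\mathbb EZ^2$. ∎

## B Proof of Theorem 5.1

For (a) and (b), it suffices to prove
$$\tau_t^{-1}\int\sum_{j<t}k_{j,h}(s)\to0\quad\text{for all }h,s.\tag{8}$$
Indeed, Lemma A.2 then gives $\tau_t^{-1}\sum_{j<t}\eta_jG_j\to0$. Since $\delta_j\le m(\varepsilon)+G_j/\varepsilon$ and $m(\varepsilon)\to0$ as $\varepsilon\downarrow0$, the same holds with $\delta_j$ in place of $G_j$. Hence $Y_t/\tau_t\to0$ in $L^1(\nu)$. By (7),
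$$\delta_t\le m(\varepsilon)+\nu\{Y_t>\tau_t\varepsilon/2\}+He^{-\tau_t\varepsilon/2}.$$
Letting $t\to\infty$ and then $\varepsilon\downarrow0$ gives $\delta_t\to0$.

**Case (a).** Hoeffding's lemma gives $k_j\le\eta_j^2H^2/8$, which implies (8).

**Case (b).** We prove (8) by backward induction on $h$. Bars denote averages over $j<t$, so that $\pi_t\propto e^{-\eta t\bar Q}$ and $\bar c\in\mathcal K$. At the most likely action, $-\log\pi_t\in[0,\log A]$. Thus (1) gives
$$0\le\bar V_h(s)-\min_a\bar Q_h(s,a)\le\frac{\bar k_h(s)}\eta+\frac{\log A}{\eta t}.$$
Since $\bar Q_h=\bar c_h+P_h\bar V_{h+1}$, it follows that
$$\|\bar Q_h-Q_h^\star[\bar c]\|_\infty\le\sum_{i>h}\Big(\frac{\|\bar k_i\|_\infty}\eta+\frac{\log A}{\eta t}\Big).$$
The right side tends to $0$ in $L^1(\nu)$ by the induction hypothesis, and it is an empty sum for $h=H$.

Outside a set of agents of measure $\bar m(\varepsilon)+o(1)$, the two smallest entries of each $\bar Q_h(s,\cdot)$ therefore differ by at least $\varepsilon/2$. For those agents, $1-\max_a\pi_{t,h}(a\mid s)\le Ae^{-\eta t\varepsilon/2}$. For every agent, (6) gives
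$$k_{t,h}(s)\le\eta^2H^2e^{\eta H}\big(1-\max_a\pi_{t,h}(a\mid s)\big).$$
Hence $\int k_{t,h}(s)\to0$, and (8) holds at step $h$.

**Case (c).** Here $B\le44H^4L^2$, so $B\eta\le1/(16M)$. Lemma A.1 and (4) give $\Phi_{t+1}\le\Phi_t-\eta G_t/2$. Thus $\sum_tG_t\le2\Phi_0/\eta$, where $\Phi_0\le H\log(eA)$. In particular $\delta_t^3\le8MG_t\to0$.

**The rate.** Since $m\le1$, the linear margin implies the square-root margin. So case (c) applies, and $\sum_t\delta_t^2\le\Sigma:=8MH\log(eA)/\eta$. By (5) and Cauchy–Schwarz,
$$Y_t\le H\log A+8\eta HL\sqrt{t\Sigma}+H(2\eta H+B\eta^2\Sigma).\tag{9}$$
Lemmas A.4 and A.1 now give the stated bound. ∎

## C Proof of Theorem 5.2

**The game.** Choose $\varepsilon_n\downarrow0$ such that $d_n=n\sqrt{\varepsilon_n}$ satisfies $2d_n\le\varphi(\varepsilon_n)$ and $d_{n+1}\le d_n/2$, with $d_1\le1/4$ as small as we like. Partition $\mathcal I$ into blocks $I_n$ of length $d_n$ and a remainder $I_0$ of length $d_0\ge1/2$. Let $W=1$ within blocks and $W=0$ between them.

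The states are $0,1,2,3$. At the first step, five free actions lead from any state to $0,1,1,2,3$ respectively. The second step costs
$$\tfrac14+f_s(z)+\tfrac14\mathbf 1\{a\ne a_0\},$$
where $a_0$ is a fixed action and $f_0=0$.

An agent of $I_n$ sees $z=d_n(x_0,x)$. Here $(x_0,x)$ is the mean state law of its block, $x\in\mathbb R^3_+$, and $|x|=x_1+x_2+x_3=1-x_0$. On $I_0$ put $f=(f_1,f_2,f_3)=\mathbf 1/4$. For $n\ge1$ put
$$f=d_n\Lambda x+\varepsilon_n\nabla\Psi(x),\qquad\Psi(x)=|x|+\frac1{2\chi^2}\big(\|x^\perp\|_2^2-\chi|x|\big)_+^2 .$$
Here $\Lambda$ is the rock–paper–scissors matrix, which is skew-symmetric with kernel $\mathbb R\mathbf 1$, and $x^\perp=x-|x|\mathbf 1/3$.

To choose $\chi$, let $y=x/|x|$, $E(y)=\mathrm{KL}(\mathbf 1/3\,\|\,y)$ and $E_0=E(\frac12,\frac14,\frac14)>0$. Take an absolute constant $\chi>0$ such that $|x|\ge3/4$ and $E(y)\ge E_0/2$ imply $\|x^\perp\|_2^2\ge2\chi$. Under these two conditions,
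$$f_1+f_2+f_3=3\varepsilon_n\Big(1-\chi^{-1}\big(\|x^\perp\|_2^2-\chi|x|\big)_+\Big)\le0.\tag{10}$$

The game is monotone because $\Lambda$ is skew-symmetric and $\Psi$ is convex. On the simplex $\{z\ge0:\|z\|_1=d_n\}$, the map $f$ is $C$-Lipschitz and bounded by $Cd_n$, with $C$ absolute. This simplex is at distance at least $d_n/2$ from all smaller ones. So $f$ is Lipschitz on their union, and $|f_s|\le1/4$ if $d_1$ is small. Extend it to all $z$ with the same bounds.

It is an equilibrium for everyone to go to state $0$ and then play $a_0$, since $\nabla\Psi(0)=\mathbf 1$. The gap is $\varepsilon_n$ on $I_n$ and $1/4$ on $I_0$. For $0<\varepsilon<1/4$, let $n$ be least with $\varepsilon_n\le\varepsilon$. Then $m(\varepsilon)\le2d_n\le\varphi(\varepsilon)$.

**The dynamics.** Fix $\eta>0$, take $n$ large, and put $\theta=\eta d_n\le1$. The agents of $I_n$ behave identically, and their second-step policy does not depend on the state. Hence $(x_0,x)$ starts at $(1,2,1,1)/5$ and is reweighted by $e^{-\eta f_s}$ at each iteration. Since $\mathbf 1^\top\Lambda=0$,
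$$E(y_{t+1})-E(y_t)\ge\log\sum_{i=1}^3y_{t,i}e^{-\theta(\Lambda x_t)_i}-C\eta\varepsilon_n .$$
The logarithm is nonnegative, because $y^\top\Lambda x=0$. On the compact set where $|x|\ge3/4$ and $E_0/2\le E(y)\le E_0$, the variance of $\Lambda x$ under $y$ is bounded away from zero. There the logarithm is at least $c_0\theta^2$, with $c_0>0$ absolute.

Since $\eta\varepsilon_n=\theta^2/(\eta n^2)$, for large $n$ we have $C\eta\varepsilon_n\le\min(c_0\theta^2,E_0/2)$. So an iteration that starts with $|x|\ge3/4$ preserves the inequality $E\ge E_0/2$.

We now show by induction that $E(y)\ge E_0/2$ and $x_1x_2x_3\ge x_0^3$ at all times. Both hold initially. The second gives $|x|\ge3/4$ by the AM–GM inequality, so the first is preserved. By (10), the ratio $x_1x_2x_3/x_0^3$ does not decrease, so the second is preserved too.

Thus $|x_t|\ge3/4$ for all $t$, and $\mathrm{Expl}_t\ge G_t\ge\frac34d_n\varepsilon_n$. ∎

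## D Proof of Theorem 5.3

Constants $C$ may depend on the game and on $\eta$, but not on $t$ or $\alpha$.

**Step 1: first bounds.** By (4) and Lemma A.1,
$$\Phi_{t+1}\le\Phi_t-\eta(1-C\delta_t)G_t.\tag{11}$$
Since $\delta_t\to0$, the tails $T_i=\sum_{j\ge i}\delta_j^2$ are finite, and $T_i\le C\Phi_i$ for large $i$. As in (9), $Y_t\le C\sqrt t$. Lemmas A.4 and A.1 then give
$$r_{t,h}(s)\le Ct^{-1/2},\qquad\delta_t\le Ct^{-1/2}.\tag{12}$$
Call a quantity *negligible* if it decays faster than every power of $t$, uniformly in $\alpha$. By (7), for any fixed $\gamma>0$, actions with $\Delta\ge\gamma t^{-1/3}$ have negligible probability.

**Step 2: the indifferent agents.** The map $\alpha\mapsto c^{*,\alpha}$ is $C^2$, so $\Gamma$ is Lipschitz in $\alpha$. If it has $n$ distinct zeros, then $m(\varepsilon)\ge n\varepsilon/C$ for small $\varepsilon$. It therefore has finitely many zeros, which divide $\mathcal I$ into intervals.

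On the interior of each interval, $\pi^*$ is constant. Each $\Delta_h(s,a)$ is then a fixed linear functional of $c^{*,\alpha}$, and so is $C^2$ up to the endpoints. Cut each interval at its midpoint, and on each half let $x$ be the distance to the original endpoint.

For $a\ne a^*$ we cannot have $\Delta=\partial_x\Delta=0$ at $x=0$, since then $m(\varepsilon)\ge\sqrt\varepsilon/C$ for small $\varepsilon$. Hence $\Gamma\ge\gamma x$ for some $\gamma>0$. Moreover, for each $(h,s,a)$,
$$\text{either}\quad\Delta|_{x=0}>0,\quad\text{or}\quad x\,\partial_x\Delta=(1+O(x))\Delta.\tag{13}$$

**Step 3: derivatives in the agent label.** Primes denote $\partial_\alpha$. By induction, all iterates are $C^1$ in $\alpha$. Smoothness of $c$ and $W$ gives $\|c_j'\|_\infty\le C$ and $\|c_j'-c^{*\prime}\|_\infty\le C\delta_j$.

Let $u_t=\sum_{j<t}(\eta c_j+k_j)$ and $v=\eta\sum_{j<t}V_j$. Equation (1) reads
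$$-\log\pi_{t,h}=\log A+u_{t,h}+P_hv_{h+1}-v_h .$$
Differentiate and average over $a\sim\pi_t$. The left side vanishes, so $v'=V^{\pi_t}[u_t']$. Together with (2), this gives
$$-(\log\pi_t)'=Q^{\pi_t}[u_t']-V^{\pi_t}[u_t'],\qquad(D_t^\alpha)'=\langle u_t',\rho^*-\rho_t\rangle,\tag{14}$$
where the second identity holds away from the zeros of $\Gamma$.

Let $N_j=\|u_j'\|_\infty$ and $\sigma_j^2=\sum_{h,s}\mathrm{Var}_{\pi_j}Q_{j,h}(s,\cdot)$. By (6), $\sigma_j^2\le C\sum_{h,s}k_{j,h}(s)$. So (5) and (12) give
$$\sum_{j\ge0}\sigma_j^2\le C,\qquad\sum_{j\ge i}\sigma_j^2\le C(i^{-1/2}+T_i).\tag{15}$$

By (14), $|(\log\pi_j)'|\le2HN_j$. Since $V_j'=\mathbb E_{\pi_j}Q_j'+\mathrm{Cov}_{\pi_j}(Q_j,(\log\pi_j)')$, backward induction gives $|Q_j'|,|V_j'|\le C(1+\sigma_jN_j)$. Now write
$$e^{k_j}=1+\mathbb E_{\pi_j}\psi\big(\eta(V_j-Q_j)\big),\qquad\psi(y)=e^y-1-y.$$
On the relevant bounded range, $|\psi(y)|\le Cy^2$ and $|\frac{d\psi}{dy}|\le C|y|$. Differentiating gives $|k_j'|\le C(\sigma_j+\sigma_j^2N_j)$.

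Consequently $N_{j+1}\le(1+C\sigma_j^2)N_j+C$, and (15) yields $N_j\le Cj$. By Cauchy–Schwarz, $\sum_{j<t}(\delta_j+\sigma_j)\le C\sqrt t$. Also $\sum_{j<t}j\sigma_j^2\le\sum_{i=1}^{t-1}\sum_{j\ge i}\sigma_j^2$. Using (15) again, we conclude that
$$\|u_t'-\eta t\,c^{*\prime}\|_\infty\le Ct\,\xi_t,\qquad\xi_t:=t^{-1/3}+\frac1t\sum_{i<t}T_i\to0.\tag{16}$$

**Step 4: integration by parts.** Work on one half-interval, with $t$ large and $x_t=t^{-1/3}$. For $x\ge x_t$, both $D_t^\alpha$ and $g_t$ are negligible. By (14), up to a negligible boundary term,
$$\int_0^{x_t}D_t^\alpha\,dx=\int_0^{x_t}x\,\langle\partial_xu_t,\rho_t-\rho^*\rangle\,dx .$$
Replace $\partial_xu_t$ by $\eta t\,\partial_xc^*$. By (16) and $g_t\ge\gamma xp_t$, this changes the integrand by at most $Ct\xi_t\,xp_t\le Ct\xi_tg_t$. By (2),
$$x\langle\partial_xc^*,\rho_t-\rho^*\rangle=\langle\rho_t,x\,\partial_x\Delta\rangle,\qquad g_t=\langle\rho_t,\Delta\rangle .$$
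Coordinates of the first kind in (13) contribute negligibly to both sums. The others agree up to a factor $1+O(t^{-1/3})$. Summing over the half-intervals gives $D_t=(1+O(\xi_t))\eta tG_t+O(t^{-3})$.

Up to a negligible term, $r_{t,h}(s)\le Ht^{-1/3}p_{t,h}(s)$. So (3) gives $R_t\le H^2t^{-1/3}D_t+O(t^{-3})$, and hence
$$\Phi_t=(1+O(\xi_t))\,\eta tG_t+O(t^{-3}).\tag{17}$$

**Step 5: the upper bounds.** By (11), (12) and (17), for large $t$,
$$\Phi_{t+1}\le\Big(1-\frac{1-C\xi_t}t\Big)\Phi_t+Ct^{-4}.$$
Since $\xi_t\to0$, the factor is eventually at most $1-1/(2t)$, so $\Phi_t=O(t^{-1/2})$. Then $T_i=O(i^{-1/2})$ and $\xi_t=O(t^{-1/3})$. The same recursion now gives
$$t\Phi_{t+1}\le(1+Ct^{-4/3})(t-1)\Phi_t+Ct^{-3}.$$
Thus $D_t\le\Phi_t=O(1/t)$. By (17), $G_t=O(t^{-2})$, and Lemma A.1 gives $\mathrm{Expl}_t=O(t^{-2})$.

**Step 6: the lower bounds.** If $\rho^*$ is not almost everywhere constant, it jumps at a zero of $\Gamma$. By (14) and $N_t\le Ct$, the map $\alpha\mapsto\rho_t^\alpha$ is $Ct$-Lipschitz. On one side of the jump, therefore, $\|\rho_t-\rho^*\|_1\ge1/C$ on an interval of length $1/(Ct)$. Hence $D_t\ge\delta_t\ge1/(Ct)$, and $\mathrm{Expl}_t\ge\delta_t^2/(4M)\ge1/(Ct^2)$. ∎

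## E Proof of Theorem 5.4

Let $F_0$ be the cost map for $b=0$, and let $\mathcal K_0$ be the closed convex hull of its range in $C^2$. The second derivatives of these profiles are bounded and equicontinuous, so $\mathcal K_0$ is compact. Fix a vector $\mathbf e$ with $\ell(\mathbf e)\ne0$ for all $\ell\in\mathcal L$.

**Step 1: uniform absence of ties.** Let $\mathcal U_n$ be the set of $b$ for which there is $\varepsilon>0$ with
$$\nu\{|\ell(b+u)|\le\varepsilon\}\le1/n\quad\text{for all }\ell\in\mathcal L,\ u\in\mathcal K_0 .$$
This set is open, since halving $\varepsilon$ absorbs a small change of $b$.

To prove density, fix $b$ and $\zeta>0$, and let $b_N^\alpha=b^\alpha+\zeta N^{-2}\cos(2\pi N\alpha)\,\mathbf e$. This is within $O(\zeta)$ of $b$ in $C^2$. Let $f=\ell(b_N+u)$. Like any $C^2$ function, $f$ has $f''=0$ at all but countably many of its zeros. The equation $f''=0$ reads
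$$\cos(2\pi N\alpha)=\frac{\ell(b''+u'')}{4\pi^2\zeta\,\ell(\mathbf e)} .$$
The right side ranges over an equicontinuous family that does not depend on $N$. It varies by $o(1)$ over each period of the cosine, so $\nu\{f=0\}\to0$ as $N\to\infty$, uniformly in $\ell$ and $u$. Fix $N$ such that this measure is always below $1/n$.

Suppose $b_N\notin\mathcal U_n$. By compactness, there are $\ell$, $u_j\to u$ and $\varepsilon_j\to0$ with $\nu\{|\ell(b_N+u_j)|\le\varepsilon_j\}>1/n$. The reverse Fatou lemma gives $\nu\{\ell(b_N+u)=0\}\ge1/n$, a contradiction.

By Baire's theorem, $\mathcal U=\bigcap_n\mathcal U_n$ is a dense $G_\delta$. Every $b\in\mathcal U$ gives a uniformly tie-free game.

**Step 2: the linear margin.** Call a profile $u$ *transversal* if $|\ell(u^\alpha)|+|\partial_\alpha\ell(u^\alpha)|>0$ for all $\ell$ and $\alpha$. This condition is open in $C^1$. Let $\mathcal V$ be the set of $b$ whose game has an equilibrium with transversal $c^*$. For such $b$, each $\ell(c^*)$ has finitely many zeros, all simple, so $m(\varepsilon)\le M\varepsilon$ for some $M$.

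*The set $\mathcal V$ is open.* Let $b\in\mathcal V$, and let $\tilde\pi$ be an equilibrium for $\tilde b$. Define $\tilde G$ and $\tilde\delta$ for $\tilde\pi$ relative to $\pi^*$. Lemma A.1, monotonicity and the equilibrium property of $\tilde\pi$ give
$$\frac{\tilde\delta^2}{4M}\le\tilde G\le\int\langle F_0(\tilde\pi)+b,\tilde\rho-\rho^*\rangle\le\int\langle b-\tilde b,\tilde\rho-\rho^*\rangle\le2H\|b-\tilde b\|_\infty\,\tilde\delta .$$
As $\tilde b\to b$, we get $\tilde\delta\to0$, and hence $F_0(\tilde\pi)+\tilde b\to c^*$ in $C^1$. So transversality persists.

*The set $\mathcal V$ is dense.* It suffices to approximate $b\in\mathcal U$. By Sard's theorem, $c^*+\zeta\mathbf e$ is transversal for almost every $\zeta\in\mathbb R$. Let $\pi^\zeta$ be greedy for this profile, and set
$$b^\zeta=c^*+\zeta\mathbf e-F_0(\pi^\zeta).$$
Then $\pi^\zeta$ is an equilibrium for $b^\zeta$ with costs $c^*+\zeta\mathbf e$, so $b^\zeta\in\mathcal V$. Since $\pi^*$ is tie-free, $\pi^\zeta\to\pi^*$ almost everywhere as $\zeta\to0$. Hence $F_0(\pi^\zeta)\to F_0(\pi^*)$ in $C^2$, and $b^\zeta\to b$.

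For $b$ in the dense $G_\delta$ set $\mathcal U\cap\mathcal V$, Theorem 5.1(b) gives convergence for every $\eta$, and Theorem 5.3 gives the rates. ∎

## F Proof of Proposition 6.1

**(a)** Every $u\in\mathcal K$ has the form $u^\alpha=b+w(\alpha)v$. Let $\varepsilon\le b_{\min}/2$. If the set $\{\alpha:|\ell(u^\alpha)|\le\varepsilon\}$ is nonempty, then $|\ell(v)|\ge b_{\min}/2$. Its measure is therefore at most $4\varepsilon/(b_{\min}\min|w'|)$. Summing over $\ell$ gives $\bar m(\varepsilon)\le M\varepsilon$ for some $M$. Apply Theorems 5.1(b) and 5.3.

**(b)** The space of graphons under consideration is complete. Let $\mathcal W_n$ be the set of $W$ with $\bar m(\varepsilon)\le1/n$ for some $\varepsilon>0$. It is open, because changing $W$ by $\zeta$ changes every cost by at most $L\zeta$.

The bivariate Bernstein polynomials $W_N$ of $W$ are positive semidefinite graphons and converge uniformly to $W$. So the graphons $e^{-\zeta(\alpha+\beta)}W_N(\alpha,\beta)$, with $\zeta>0$, are dense. For such a graphon, every $u\in\mathcal K$ equals $b+e^{-\zeta\alpha}q(\alpha)$, with $q$ in a compact set of vector polynomials of degree at most $N$.

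Each $\ell(b)+e^{-\zeta\alpha}\ell(q(\alpha))$ is analytic. It is not identically zero, since $\ell(b)e^{\zeta\alpha}$ is not a polynomial, so its zero set is null. The compactness argument in Step 1 of Appendix E then gives $\bar m(\varepsilon)\to0$. Thus every $\mathcal W_n$ is dense, and Theorem 5.1(b) applies on $\bigcap_n\mathcal W_n$. ∎
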